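# Recentering the Battling Influencers Game: A Short Proof of Its Nash Equilibrium Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Influencers who pull one receiver toward different targets have reason to overstate their positions. Wu, Zhu, Cai and Zhu (2025) modeled this as the Battling Influencers Game (BIG). They proved that BIG has a potential whose minimizers are its pure Nash equilibria (NEs), that there are one or infinitely many pure NEs, and that at most one influencer stays off the boundary of the action space. We derive all four statements from one identity, obtained by completing the square around an arbitrary point. The proof uses no theorem on potential games, no gradient, and no property of convex functions. It also describes the set of pure NEs and shows that they all leave the receiver at the same point.

## 1. Introduction

A roommate who likes the flat slightly warmer turns the heater all the way up. A reviewer who mildly likes a paper gives it the top score. Each expects someone else to push the other way.

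Wu et al. (2025) capture such contests with the *Battling Influencers Game (BIG)*. Their main result has four parts: a potential function, the identification of its minimizers with the pure NEs, a count of the pure NEs, and a theorem on extreme exaggeration. Each part has its own argument, and the second rests on a theorem of Neyman (1997) about correlated equilibria.

This paper gives one short argument for all four parts. Around any center, the potential splits into a square plus one linear term per player, and **only two centers are needed**:

- Centered at a player's target, the square is that player's loss and that player's linear term vanishes. So BIG is a potential game.
- Centered at the outcome of an equilibrium, every term is minimized separately. The other three parts can then be read off.

Results 1–4 below are numbered as in Wu et al. They hold in every dimension, for every compact convex action space, and for weights of either sign.

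## 2. Related Work

The game, its potential and results 1–4 are due to Wu et al. (2025). Li et al. (2026) develop the model further for positive weights and prove these results in the same way. These are the simplest proofs we know of. They verify the potential by expanding a loss difference and a potential difference and matching the two. They then appeal to smoothness, convexity and Neyman's theorem to identify and count the equilibria. Finally, they differentiate the potential to obtain exaggeration.

For pure NEs, Neyman's theorem can be replaced by a familiar argument, recalled for example by Ui (2008): the first-order conditions of the players are those of the potential, and for a convex potential they imply global optimality. That route still needs the verification of the potential, its convexity, its gradient, and the sufficiency of first-order conditions. Here one identity does the work of those four steps. We keep only the small deviation that underlies any first-order condition, and write it out in (5).

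Our ingredients are classical. The small deviation is the textbook argument for characterizing the nearest point of a convex set. Checking that a potential differs from each loss by a term outside that player's control is a standard form of the definition of Monderer and Shapley (1996). Fixing the aggregate in order to treat players one at a time is common in aggregative games (see Cornes and Hartley, 2005), and our center can be viewed as a dual variable in the sense of convex duality. Our contribution is the observation that one movable center proves the entire result.

Exaggeration under averaging was studied before BIG. Kalai and Kalai (2001) show that small disagreements lead to polarized actions. Renault and Trannoy (2005) determine the unique equilibrium outcome of average voting on an interval. Puppe and Rollmann (2021) study extreme votes under the mean rule in multidimensional budget allocation.

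## 3. Problem Definition

We use the model and notation of Wu et al. (2025).

**Definition 1 (BIG).** Fix a nonempty compact convex set $\mathcal X\subset\mathbb R^d$, a background point $\mathbf x_0\in\mathcal X$, real weights $w_0,\dots,w_n$, and targets $\mathbf t_1,\dots,\mathbf t_n\in\mathbb R^d$. In the game $G$, each player $i\in[n]$ chooses $\mathbf x_i\in\mathcal X$. At the profile $\mathbf x=(\mathbf x_1,\dots,\mathbf x_n)$, the receiver's position and player $i$'s loss are

$$
\hat{\mathbf x}:=w_0\mathbf x_0+\sum_{j=1}^n w_j\mathbf x_j,
\qquad
\ell_i(\mathbf x):=\|\hat{\mathbf x}-\mathbf t_i\|^2, \tag{1}
$$

where the norm is Euclidean.

## 4. Pure NEs of BIG from One Identity

**Definition 2.** A profile is a *pure NE* if no player can lower its loss by changing only its own action. The set of pure NEs is $\mathrm{pNE}(G)$. A function $\phi$ is a *potential* if, for every $i$, a change in $\mathbf x_i$ alone changes $\phi$ and $\ell_i$ by the same amount.

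Let

$$
\phi(\mathbf x):=\|\hat{\mathbf x}\|^2-2\sum_{j=1}^n w_j\mathbf t_j^\top\mathbf x_j . \tag{2}
$$

For any *center* $\mathbf c\in\mathbb R^d$, substitute $\|\hat{\mathbf x}\|^2=\|\hat{\mathbf x}-\mathbf c\|^2+2\mathbf c^\top\hat{\mathbf x}-\|\mathbf c\|^2$ and expand $\mathbf c^\top\hat{\mathbf x}$ by (1). This gives

$$
\boxed{\;\phi(\mathbf x)=\|\hat{\mathbf x}-\mathbf c\|^2+\sum_{j=1}^n L_j^{\mathbf c}(\mathbf x_j)+\mathrm{const},\;} \tag{3}
$$

where the constant $2w_0\mathbf c^\top\mathbf x_0-\|\mathbf c\|^2$ involves no player's action, and $L_j^{\mathbf c}$ is the linear function

$$
L_j^{\mathbf c}(\mathbf y):=2w_j(\mathbf c-\mathbf t_j)^\top\mathbf y. \tag{4}
$$

**Theorem 1 (Potential).** *The function $\phi$ is a potential for $G$.*

*Proof.* Take $\mathbf c=\mathbf t_i$ in (3). The square is $\ell_i(\mathbf x)$, the $i$th linear term is zero, and no other term involves $\mathbf x_i$. ∎

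Next we move the center to the receiver.

**Proposition 2 (Equilibria are the minimizers).** $\mathrm{pNE}(G)=\operatorname{argmin}_{\mathbf x\in\mathcal X^n}\phi(\mathbf x)$. *Moreover, a pure NE $\mathbf x$ minimizes every term of (3) over $\mathcal X^n$ when the center is fixed at $\mathbf c=\hat{\mathbf x}$.*

*Proof.* A minimizer of $\phi$ is a pure NE by Theorem 1. Conversely, let $\mathbf x$ be a pure NE and fix $\mathbf c=\hat{\mathbf x}$, so that the square in (3) is zero. For $\mathbf y\in\mathcal X$ and $0<\varepsilon\le1$, player $i$ may move to $\mathbf x_i+\varepsilon(\mathbf y-\mathbf x_i)\in\mathcal X$. By (3), this changes $\phi$, and hence $\ell_i$, by

$$
\varepsilon^2w_i^2\|\mathbf y-\mathbf x_i\|^2+\varepsilon\bigl(L_i^{\mathbf c}(\mathbf y)-L_i^{\mathbf c}(\mathbf x_i)\bigr). \tag{5}
$$

The change is nonnegative. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $L_i^{\mathbf c}(\mathbf y)\ge L_i^{\mathbf c}(\mathbf x_i)$. So $\mathbf x$ minimizes every term of (3), and therefore their sum. ∎

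**Corollary 3 (Number of pure NEs).** *The set $\mathrm{pNE}(G)$ is nonempty and convex. In particular, it is a single point or it is infinite.*

*Proof.* The continuous function $\phi$ has a minimizer $\mathbf x^*$ on the compact set $\mathcal X^n$. Fix $\mathbf c=\hat{\mathbf x}^*$. By Proposition 2, $\mathbf x^*$ minimizes all terms of (3) at once. So a profile minimizes $\phi$ exactly when it ties with $\mathbf x^*$ in every term:

$$
\mathrm{pNE}(G)=\bigl\{\mathbf x\in\mathcal X^n:\ \hat{\mathbf x}=\mathbf c,\ \ L_j^{\mathbf c}(\mathbf x_j)=L_j^{\mathbf c}(\mathbf x_j^*)\ \text{ for all } j\in[n]\bigr\}. \tag{6}
$$

This is the intersection of $\mathcal X^n$ with an affine subspace, so it is convex. ∎

**Example 1 (Two influencers on a line).** Consider the first instance of Wu et al., with $\mathcal X=[0,6]$, $\hat x=(x_1+x_2)/2$ and targets $(1,4)$. Centering at $3$ gives

$$
\phi=(\hat x-3)^2+2x_1-x_2-9 .
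$$

The profile $(0,6)$, and no other, minimizes every term, so it is the unique pure NE. With targets $(1,2)$, centering at $2$ gives

$$
\phi=(\hat x-2)^2+x_1-4 .
$$

Now $x_1=0$ and $\hat x=2$, so the unique pure NE is $(0,4)$. Player 2 can stay in the interior because its linear term has vanished.

The same holds in general.

**Theorem 4 (Extreme exaggeration by all but at most one).** *Let $\mathbf x$ be a pure NE. If $\mathbf x_i\in\operatorname{int}\mathcal X$ and $w_i\neq0$, then $\hat{\mathbf x}=\mathbf t_i$. Consequently, if the targets are distinct and $w_1,\dots,w_n$ are nonzero, then*

$$
\bigl|\{i\in[n]:\mathbf x_i\in\operatorname{int}\mathcal X\}\bigr|\le1 .
$$

*Proof.* By Proposition 2, $\mathbf x_i$ minimizes $\mathbf y\mapsto 2w_i(\hat{\mathbf x}-\mathbf t_i)^\top\mathbf y$ on $\mathcal X$. A linear function with an interior minimizer is zero, so $\hat{\mathbf x}=\mathbf t_i$. If the targets are distinct, at most one of them equals $\hat{\mathbf x}$. ∎

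This completes the proof of the main result.

*Remark 1.* Wu et al. do not state the condition $w_i\ne0$, but their proof divides by $w_i$, and the conclusion fails without it. Take $n=2$, $\mathcal X=[-1,1]$, $w_0=w_1=0$, $w_2=1$, $t_1=1$ and $t_2=0$. Then $(0,0)$ is a pure NE with two interior actions. Results 1–3 need no condition on the weights.

## 5. Extensions of the Argument

Nothing in this section is needed for results 1–4.

### 5.1 Uniqueness

Equation (6) says more than Corollary 3 does.

**Corollary 5 (One outcome).** *All pure NEs place the receiver at the same point $\mathbf c$. Suppose also that the targets are distinct and $w_1,\dots,w_n$ are nonzero. Then at most one player is ever interior, across all pure NEs. If, further, every nonzero linear function has a single minimizer on $\mathcal X$, as on an interval or a ball, then the pure NE is unique.*

*Proof.* The first claim is part of (6). At most one player has target $\mathbf c$, and by Theorem 4 no other player can be interior. Under the last hypothesis, each player $j$ with $\mathbf t_j\neq\mathbf c$ must play the single minimizer of $L_j^{\mathbf c}$. The equation $\hat{\mathbf x}=\mathbf c$ then determines the remaining action, if there is one. ∎

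### 5.2 Correlated Equilibria

Li et al. (2026) add to Proposition 2 a statement about correlated equilibria, which is a special case of Neyman's theorem. It also follows directly from (3).

The law of a random profile $\mathbf x\in\mathcal X^n$ is a *correlated equilibrium* if $\mathbb E\,\ell_i(\mathbf x)\le\mathbb E\,\ell_i(g(\mathbf x_i),\mathbf x_{-i})$ for every $i$ and every Borel map $g:\mathcal X\to\mathcal X$. Here $\mathbf x_{-i}$ lists the other players' actions.

**Proposition 6 (Neyman, 1997; Li et al., 2026).** *The correlated equilibria of $G$ are exactly the distributions on $\mathrm{pNE}(G)$.*

*Proof.* A distribution on $\mathrm{pNE}(G)$ satisfies the required inequality at every realization. Conversely, let $\mathbf x$ be drawn from a correlated equilibrium, and let $\mathbf x^*$ minimize $\phi$. At each realization take $\mathbf c=\hat{\mathbf x}$ and put $D_i:=L_i^{\mathbf c}(\mathbf x_i^*)-L_i^{\mathbf c}(\mathbf x_i)$, a bounded random variable.

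Formula (5) is valid at any profile. Applied to $g(\mathbf x_i)=\mathbf x_i+\varepsilon(\mathbf x_i^*-\mathbf x_i)$, it gives

$$
\varepsilon^2w_i^2\,\mathbb E\|\mathbf x_i^*-\mathbf x_i\|^2+\varepsilon\,\mathbb E D_i\ge0\qquad(0<\varepsilon\le 1),
$$

so $\mathbb E D_i\ge0$. By (3), $\phi(\mathbf x^*)-\phi(\mathbf x)\ge\sum_iD_i$. Hence $\mathbb E\,\phi(\mathbf x)\le\phi(\mathbf x^*)$. So $\mathbf x$ almost surely minimizes $\phi$, and is almost surely a pure NE. ∎

### 5.3 Finite Action Sets

Identity (3) holds for arbitrary $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$, so Theorem 1 holds for any action sets. In the finite variant of Wu et al., each player selects several items and the receiver weights their sum. Taking $\mathbf x_i$ to be that sum recovers the potential in their Proposition 6.

## 6. Implications for Value Alignment

Wu et al. interpret the players as providers of preference data and the receiver as an alignment algorithm. When that algorithm is affine as in (1), Corollary 5 says that the learned point does not depend on which pure NE the providers reach. Proposition 2 gives the direction of exaggeration: a provider with positive weight reports a point of $\mathcal X$ that is as far as possible in the direction $\mathbf t_i-\hat{\mathbf x}$, from the learned point toward its own values. The maximum likelihood receiver in their experiment is only approximately affine, and our results make no claim about it.

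## 7. Conclusion and Future Work

Completing one square, around a target and around the equilibrium outcome, yields the potential of BIG and the structure of its pure NEs. The same identity gives the uniqueness of the outcome and the correlated equilibria. A natural next question is whether an approximate form of (3) can handle receivers that are only nearly affine.
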